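# A bundle method with exact termination for non-smooth non-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex bundle methods stop when a convex combination of subgradients, computed within distance $\epsilon$ of the current point, has norm at most $\delta>0$. We show that $\delta$ can be set to zero. For a weakly semismooth function on $\mathbb R^n$ with a compact initial level set, and for any $\epsilon>0$, a deterministic bundle method finds, after finitely many oracle calls, at most $n+1$ such subgradients whose convex hull contains the origin. Arithmetic is assumed exact, and the final objective value may exceed the initial one by an arbitrarily small prescribed amount. With random sampling, and an oracle that returns the gradient almost everywhere, the same holds almost surely for every locally Lipschitz function with a compact initial level set. No deterministic method admits a bound that is uniform over the class. For globally Lipschitz functions that are bounded below, and whose nearly stationary points form a bounded set, we give a second, randomized procedure whose cost is polynomial in the problem data and in a condition number, which we prove to be finite.

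**Keywords:** non-smooth optimization; bundle methods; non-convex optimization; finite termination

**AMS Subject Classifications:** 90C26; 65K05; 49J52

## 1. Introduction

This paper deals with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is locally Lipschitz and is known through an oracle that returns its value and one Clarke subgradient.

The usual stopping test, which goes back to [1,2], asks for a point $y$ and a convex combination $g^*$ of subgradients, computed within distance $\epsilon$ of $y$, such that
$$\|g^*\|\le\delta. \tag{1.1}$$
Fuduli, Gaudioso and Nurminski [3, Theorem 4.12], building on [4], prove that their splitting bundle method meets (1.1) in finitely many steps. They assume that $f$ is weakly semismooth, that the initial level set is compact, and that $\epsilon>0$ and $\delta>0$. A related termination result for deterministic gradient sampling is in [5].

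Later work has quantified the cost of (1.1). For an $L$-Lipschitz function with initial gap $\Delta$, randomized methods reach the rate $O(\Delta L^2\epsilon^{-1}\delta^{-3})$ [6–8], which is optimal for zero-respecting methods in a wide range of the parameters [9]. Deterministic methods have polynomial bounds in terms of a non-convexity modulus or of a smoothness constant [10,11], but in general they need a number of calls exponential in $n$ [12,13].

All these results need $\delta>0$. Gradient sampling has been analysed with zero tolerance [14,15], and the conclusion is an alternative: either the method happens to stop, or stationarity is approached in the limit. We know of two standard situations in which $g^*=0$ is reached.

- The oracle has finitely many possible subgradients, as for piecewise affine functions. A small enough $\delta$ is then equivalent to $\delta=0$.
- The subgradient map satisfies the boundary condition required by simplicial fixed point algorithms [16].

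Neither situation follows from the assumptions of [3].

We prove that *under the assumptions of [3], a deterministic bundle method stops after finitely many oracle calls with $g^*=0$* (Theorem 4.6 and Corollary 4.7). Both assumptions are also weakened, and no constant of $f$ has to be known. We work in exact arithmetic, and the final point satisfies $f(y)\le f(x_0)+\eta$, where $x_0$ is the starting point and $\eta>0$ is arbitrary. To our knowledge the result is new. It cannot be obtained by setting $\delta=0$ in a method that moves only upon strict decrease (Example 2.1).

As in [3], the model is a sum of two terms built from two parts of the bundle. Here the split is by distance. Subgradients close to the stability centre have free multipliers, while those spread over the whole $\epsilon$-ball have small fixed multipliers and tilt the model.

Several ingredients are known. Averaging $f$ over a ball is a classical device [17], linked to (1.1) in [18]. Our null steps are of the type used in [1,6,10]. That the mean of a distribution lies in the convex hull of finitely many samples is exploited for cubature in [19,20]. Our contribution is to turn these tools into finite termination, even when the centre keeps moving and the subgradients span an unknown proper subspace.

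Section 2 explains the approach and Section 3 states the method. Termination is proved in Section 4. Section 5 bounds the cost of a randomized procedure, under global assumptions on $f$. Section 6 shows what cannot be improved.

We write $x^Ty$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the open ball. Measure means Lebesgue measure.

## 2. The basic approach

We use three facts on the Clarke subdifferential [21]. The map $\partial f$ is locally bounded and upper semicontinuous. Lebourg's mean value theorem holds. Finally, for every null set $Z$,
$$\partial f(x)=\operatorname{conv}\{\lim\nabla f(x_k)\mid x_k\to x,\ x_k\notin Z\}. \tag{2.1}$$

The Goldstein $\epsilon$-subdifferential is the compact convex set
$$\partial^G_\epsilon f(y)\triangleq\operatorname{conv}\bigcup_{\|x-y\|\le\epsilon}\partial f(x).$$
An *exact certificate* at $y$ is a finite set of subgradients, returned by the oracle at points within distance $\epsilon$ of $y$, whose convex hull contains $0$. It proves that $0\in\partial^G_\epsilon f(y)$. By Carathéodory's theorem it can be reduced to at most $n+1$ elements.

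**Example 2.1** Let $a(\xi)=2-\tanh\xi$ and
$$f(\xi,\zeta)=a(\xi)|\zeta|+\max\{0,|\xi|-2\epsilon\},\qquad x_0=(0,0).$$
This is a maximum of finitely many smooth functions, hence semismooth [22]. Its initial level set is a compact segment.

For $|\xi|<2\epsilon$, let the oracle return $(0,a(\xi))$ when $\zeta=0$. When $\zeta\neq0$ the gradient has first component $a'(\xi)|\zeta|<0$. A vanishing convex combination could thus use only points with $\zeta=0$, and there the second component is positive. So there is no exact certificate at $x_0$. Since $x_0$ is a minimizer, a method that changes its centre only upon strict decrease never finds one.

In this example one has to move along the flat valley, in a direction that is visible only away from its floor. To detect such directions we introduce
$$\Phi(y)\triangleq\frac1{\operatorname{vol}B(y,\epsilon)}\int_{B(y,\epsilon)}f(x)\,dx.$$
This function is continuously differentiable, and $\nabla\Phi(y)$ is the mean of $\nabla f$ over $B(y,\epsilon)$. Let $K(y)$ be the closed convex cone generated by the sets $\partial f(x)$, $x\in B(y,\epsilon)$.

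**Lemma 2.2** *Assume $-\nabla\Phi(y)\in K(y)$. Then $K(y)$ is a linear subspace, and there are open sets $O_1,\dots,O_m\subset\mathbb R^n$ such that:*

(i) *each set $\{x\in B(y,\epsilon)\mid\nabla f(x)\in O_j\}$ has positive measure;*

(ii) *$0\in\operatorname{conv}\{b_1,\dots,b_m\}$ whenever $b_j\in O_j\cap K(y)$ for all $j$.*

*Proof* Write $K=K(y)$ and let $u$ belong to the polar cone of $K$. Then $u^T\nabla f\le0$ almost everywhere on $B(y,\epsilon)$. The mean of this function is $u^T\nabla\Phi(y)$, which is non-negative by assumption. Hence $u^T\nabla f=0$ almost everywhere on the ball, and (2.1) shows that $u$ is orthogonal to $K$. The polar cone is therefore a subspace, and so is $K$.

If $K=\{0\}$, take $m=1$ and $O_1=\mathbb R^n$. Otherwise let $A\subset K$ be the essential range of $\nabla f$ on $B(y,\epsilon)$, that is, the set of vectors each of whose neighbourhoods has a preimage of positive measure. The set $A$ is compact and contains $\nabla f(x)$ for almost every $x$ in the ball.

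By (2.1), the convex cone generated by $A$ is dense in $K$. A dense convex subset of a finite-dimensional space is the whole space, so this cone equals $K$. Representing a basis of $K$ and its negative, we obtain $a_1,\dots,a_m\in A$ that generate $K$ as a cone. By compactness,
$$\rho\triangleq\min_{u\in K,\ \|u\|=1}\ \max_j u^Ta_j>0.$$
Take $O_j=B(a_j,\rho)$, so that (i) holds. If $b_j\in O_j\cap K$, then $\max_ju^Tb_j>0$ for every unit vector $u\in K$. The separation theorem in $K$ gives (ii). □

Lemma 2.2 suggests the following model. Let $\bar g$ be the mean of subgradients sampled over $B(y,\epsilon)$, and let $p=\theta\bar g$ with $\theta>0$ small. Given a finite set $G$ of subgradients computed close to $y$, consider
$$\min_d\ \tfrac12\|d\|^2+\max_{g\in G}g^Td+p^Td. \tag{2.2}$$
Its solution is $-v$, where $v$ is the shortest vector in $\operatorname{conv}G+p$.

If $\|v\|$ is small compared with $\theta$, then $-\bar g$ is close to $K(y)$, and the assumption of Lemma 2.2 is nearly met. Otherwise the model serves to decrease $f+\theta\Phi$. We let $\theta$ tend to zero, so that the increase allowed in $f$ vanishes.

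## 3. The algorithm

Sample points $w_1,w_2,\dots$ in $B(0,1)$ are produced by one of two rules.

- *Deterministic rule.* We fix a sequence whose empirical measures converge weakly to the uniform distribution, for instance the Halton points of $[-1,1]^n$ that fall in the ball. Each sampling starts again from $w_1$.
- *Random rule.* Each point is a fresh, independent, uniform draw.

The global parameters are:

- the proximity measure $\epsilon>0$;
- the level tolerance $\eta>0$;
- an initial radius $R>0$;
- a non-increasing sequence $\theta_k\in(0,1]$ with $\theta_k\to0$ and $\sum_k\theta_k^2=\infty$, for instance $\theta_k=k^{-1/2}$.

We put $s_k\triangleq\epsilon\theta_k/4$. Starting from $y_1=x_0$, the method executes the following main iteration for $k=1,2,\dots$, with $y=y_k$.

**Algorithm 3.1** (Main Iteration)

(0) Compute subgradients $g_i$ at $y+\epsilon w_i$, $i=1,\dots,k$. If $0\in\operatorname{conv}\{g_1,\dots,g_k\}$, STOP. Otherwise set
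$$\bar g_k:=\frac1k\sum_{i=1}^kg_i,\qquad p:=\theta_k\bar g_k,$$
and compute a subgradient $g$ at $y$.

(1) Set $v:=g+p$. If $\|v\|\le\theta_k^2$, set $y_{k+1}:=y$ and EXIT. Otherwise set $d:=-s_kv/\|v\|$.

(2) Go to 4 if
$$f(y+d)+p^Td\le f(y)-\tfrac14s_k\|v\|. \tag{3.1}$$

(3) *Null step.* Compute subgradients at $y+2s_kw_i$, $i=1,2,\dots$, until one of them, $h$, satisfies
$$(h+p)^Td>-\tfrac12s_k\|v\|. \tag{3.2}$$
Replace $g$ by the minimizer of $\|g'+p\|$ over $g'\in\operatorname{conv}\{g,h\}$, and go to 1.

(4) *Serious step.* If $f(y+d)\le f(x_0)+\eta$ and $\|y+d-x_0\|\le R$, set $y_{k+1}:=y+d$. Otherwise *reset*, that is, set $y_{k+1}:=x_0$ and $R:=2R$. EXIT.

Step 3 solves (2.2) for an aggregate bundle of two elements. Any further subgradients from $B(y,2s_k)$ may be kept as well, without change in the proofs. In all cases $g$ is a convex combination of subgradients at points of $B(y,\epsilon/2)$.

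*Remark 3.2* The test at step 0 is a linear feasibility problem. Suppose the deterministic rule is used and the oracle always gives the same answer at the same point. The test can then be carried out by Wolfe's finite nearest point algorithm [23], which holds at most $n+1$ points, the other $g_i$ being recomputed when needed. The whole method then stores $O(n)$ vectors.

## 4. Convergence

Throughout this section $f$ is locally Lipschitz. We assume A2 and one of A1, A1′.

**A1** $\partial f(x)$ is a singleton for almost every $x$, the oracle returns an arbitrary element of $\partial f(x)$, and the deterministic rule is used.

**A1′** The oracle is a Borel selection of $\partial f$ that equals $\nabla f$ almost everywhere, and the random rule is used.

**A2** There is a bounded open set $U$ containing $x_0$ such that $f>f(x_0)$ on the boundary of $U$.

Under A1′, all statements below hold with probability one. If the level set $\mathcal F_0=\{x\mid f(x)\le f(x_0)\}$ is compact, then A2 holds with $U$ a large ball. The functions allowed by A1 are the essentially smooth functions of [24].

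Recall that $f$ is weakly semismooth if, for all $x$ and $d$, the directional derivative $f'(x;d)$ exists and $g_t^Td\to f'(x;d)$ as $t\downarrow0$, for every choice of $g_t\in\partial f(x+td)$.

**Lemma 4.1** *If $f$ is weakly semismooth, then $\partial f(x)$ is a singleton for almost every $x$.*

*Proof* Fix a coordinate vector $e$, and let $\omega(x)$ be the length of the interval $\{g^Te\mid g\in\partial f(x)\}$. The function $\omega$ is upper semicontinuous. Weak semismoothness in the directions $\pm e$ gives $\omega(x+te)\to0$ as $t\to0$, $t\neq0$.

On a line parallel to $e$, each set $\{\omega>1/j\}$ thus has no accumulation point, and $\{\omega>0\}$ is countable. By Fubini's theorem $\omega=0$ almost everywhere. Apply this to each of the $n$ coordinate vectors. □

We shall use the following consequence of A1. Let $Q$ and $O$ be open, and let $\{x\in Q\mid\nabla f(x)\in O\}$ have positive measure. This set contains a point where $\partial f$ is a singleton. By upper semicontinuity,
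$$\text{there is a ball }Q'\subset Q\text{ such that }\partial f(x)\subset O\text{ for all }x\in Q'. \tag{4.1}$$

**Lemma 4.2** *Every main iteration makes finitely many oracle calls.*

*Proof* Suppose step 3 is entered, and let $O$ be the open half-space of the vectors $h$ that satisfy (3.2). Assume that $\{x\in B(y,2s_k)\mid\nabla f(x)\in O\}$ is a null set. By (2.1), all subgradients on this ball then lie in the complement of $O$. The mean value theorem gives
$$f(y+d)-f(y)+p^Td\le-\tfrac12s_k\|v\|,$$
which contradicts the failure of (3.1).

The set therefore has positive measure. Under A1′ it is hit almost surely. Under A1, the dense sequence $y+2s_kw_i$ hits the ball given by (4.1). Hence step 3 ends.

Now let $L$ be a Lipschitz constant of $f$ on $B(y,\epsilon)$. We have $\|v\|\le2L$ and $\|h-g\|\le2L$, and (3.2) is equivalent to $v^T(h-g)<-\|v\|^2/2$. With $\lambda=\|v\|^2/(8L^2)\le1/2$ we obtain
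$$\|v+\lambda(h-g)\|^2\le\|v\|^2-\lambda\|v\|^2+4\lambda^2L^2=\|v\|^2-\frac{\|v\|^4}{16L^2}.$$
Since $\|v\|>\theta_k^2$, each null step lowers $\|v\|^2$ by at least $\theta_k^8/(16L^2)$. So there are finitely many null steps. □

In the next three lemmas we suppose that the method never stops.

**Lemma 4.3** *The following hold.*

(i) *$\bar g_k-\nabla\Phi(y_k)\to0$ along every subsequence on which $y_k$ is bounded.*

(ii) *Let $Q$ and $O$ be open balls, with rational centres and radii, such that $\{x\in Q\mid\nabla f(x)\in O\}$ has positive measure. For all large $k$ such that $Q\subset B(y_k,\epsilon)$, step 0 samples a point of $Q$ and obtains there a subgradient in $O$.*

*Proof* Assume A1. For (i) we may suppose that $y_k\to\bar y$ along the subsequence. The empirical measures of the points $y_k+\epsilon w_i$, $i\le k$, then converge weakly to the uniform distribution on $B(\bar y,\epsilon)$.

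For fixed $u$, the function $x\mapsto\max_{g\in\partial f(x)}u^Tg$ is locally bounded, upper semicontinuous, and equal to $u^T\nabla f$ almost everywhere. The portmanteau theorem gives
$$\limsup u^T\bar g_k\le u^T\nabla\Phi(\bar y).$$
Applying this to $\pm u$ and using the continuity of $\nabla\Phi$, we get (i).

For (ii), take $Q'$ from (4.1), and let $r$ be its radius. Since the sequence $w_i$ is dense, for large $k$ the set $\{w_1,\dots,w_k\}$ meets every ball of radius $r/\epsilon$ contained in $B(0,1)$. Thus step 0 samples a point of $Q'$ whenever $Q\subset B(y_k,\epsilon)$.

Assume now A1′, and condition on the past at the start of iteration $k$. The $g_i$ are independent with mean $\nabla\Phi(y_k)$. For each integer $M$ they are bounded by a constant when $\|y_k\|\le M$. By Hoeffding's inequality, the events
$$\|y_k\|\le M,\qquad\|\bar g_k-\nabla\Phi(y_k)\|>k^{-1/4}$$
have summable probabilities. The event that $Q\subset B(y_k,\epsilon)$ and the conclusion of (ii) fails has probability at most $(1-q)^k$, where $q>0$ depends on $Q$ and $O$ but not on $k$. There are countably many choices of $M$, $Q$ and $O$, so the Borel–Cantelli lemma proves both claims. □

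**Lemma 4.4** *For every compact set $C$ there is $c>0$ such that, for all large $k$ with $y_k\in C$, every vector $v$ formed in main iteration $k$ satisfies $\|v\|\ge c\theta_k$.*

*Proof* Otherwise there is a subsequence along which $y_k\to\bar y$ and
$$\frac{v^{(k)}}{\theta_k}=\frac{g^{(k)}}{\theta_k}+\bar g_k\to0,$$
where $g^{(k)}$ is one of the aggregate subgradients of iteration $k$. For large $k$ in the subsequence we have $B(y_k,\epsilon/2)\subset B(\bar y,\epsilon)$, so $g^{(k)}/\theta_k\in K(\bar y)$. By Lemma 4.3(i), $\bar g_k\to\nabla\Phi(\bar y)$. Since $K(\bar y)$ is closed, it contains $-\nabla\Phi(\bar y)$.

Let $O_1,\dots,O_m$ be given by Lemma 2.2 at $\bar y$. By countable additivity, for each $j$ there are rational balls $Q_j$ and $O_j'\subset O_j$ such that the closure of $Q_j$ lies in $B(\bar y,\epsilon)$ and $\{x\in Q_j\mid\nabla f(x)\in O_j'\}$ has positive measure.

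For large $k$ in the subsequence, every $Q_j$ is contained in $B(y_k,\epsilon)$. By Lemma 4.3(ii), step 0 then obtains for each $j$ a subgradient $b_j\in O_j$ at a point of $Q_j$. Since $Q_j\subset B(\bar y,\epsilon)$, we also have $b_j\in K(\bar y)$. Lemma 2.2(ii) gives $0\in\operatorname{conv}\{b_1,\dots,b_m\}$. The method stops, which is a contradiction. □

**Lemma 4.5** *For every compact set $C$ there is $c'>0$ such that, for all large $k$ with $y_k\in C$, main iteration $k$ reaches step 4 with a displacement $d_k$ that satisfies*
$$f(y_k+d_k)+\theta_k\Phi(y_k+d_k)\le f(y_k)+\theta_k\Phi(y_k)-c'\theta_k^2. \tag{4.2}$$

*Proof* Let $c$ be as in Lemma 4.4. For large $k$ we have $c\theta_k>\theta_k^2$, so the exit at step 1 is not taken. By Lemma 4.2, step 4 is reached, and (3.1) yields
$$f(y_k+d_k)-f(y_k)+\theta_k\bar g_k^Td_k\le-\tfrac14c\theta_ks_k.$$
We have $\|d_k\|=s_k\to0$, and $\nabla\Phi$ is uniformly continuous on bounded sets. Together with Lemma 4.3(i), this gives, for large $k$,
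$$\Phi(y_k+d_k)-\Phi(y_k)\le\bar g_k^Td_k+\tfrac18cs_k.$$
Multiply the second inequality by $\theta_k$ and add it to the first. The result is (4.2) with $c'=c\epsilon/32$. □

**Theorem 4.6** *Let $f$ be locally Lipschitz and satisfy A2, and let $\epsilon>0$ and $\eta>0$. Under A1, and with probability one under A1′, the method stops after finitely many oracle calls. The final centre $y$ satisfies $f(y)\le f(x_0)+\eta$. There are at most $n+1$ subgradients $g_i$, returned by the oracle at points of $B(y,\epsilon)$, and multipliers $\lambda_i\ge0$, such that*
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ig_i=0.$$

*Proof* Every centre satisfies $f(y_k)\le f(x_0)+\eta$, and a stop at step 0 gives the certificate. In view of Lemma 4.2, it suffices to exclude an infinite sequence of main iterations. Suppose that there is one.

For a compact set $C$, define
$$P_k\triangleq f(y_k)+\theta_k\Big(\Phi(y_k)-\min_C\Phi\Big).$$
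Let $k$ be large, let $y_k$ and $y_{k+1}$ belong to $C$, and suppose that iteration $k$ makes no reset. From (4.2) and $\theta_{k+1}\le\theta_k$ we get
$$f(y_{k+1})\le P_{k+1}\le P_k-c'\theta_k^2. \tag{4.3}$$

We first prove that there are finitely many resets. Let $C$ be the closure of $U$, and let $L$ be a Lipschitz constant of $f$ on $C+B(0,\epsilon)$. By A2 we can choose $\gamma\in(0,\eta]$ such that $f\ge f(x_0)+\gamma$ on the boundary of $U$.

If there are infinitely many resets, then $R\to\infty$. We can thus find $k_1$ with $y_{k_1}=x_0$ such that, from iteration $k_1$ on, Lemma 4.5 applies to $C$ and
$$R>\operatorname{diam}U,\qquad Ls_k<\gamma/2,\qquad\theta_k\Big(\max_C\Phi-\min_C\Phi\Big)<\gamma/2.$$

We claim that, for all $k\ge k_1$,
$$y_k\in U\quad\text{and}\quad P_k<f(x_0)+\gamma/2.$$
This is true for $k=k_1$. If it is true for $k$, then $f(y_k)\le P_k$, and so $f<f(x_0)+\gamma$ on the segment from $y_k$ to $y_k+d_k$. This segment cannot meet the boundary of $U$, hence $y_k+d_k\in U$. Both tests at step 4 are passed, so no reset occurs, and (4.3) gives $P_{k+1}\le P_k$.

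The claim follows, and its proof shows that there is no reset from iteration $k_1$ on. This is a contradiction.

The radius $R$ is therefore eventually constant. Now let $C$ be the closed ball with centre $x_0$ and this final radius. It contains all the centres, and (4.3) holds for all large $k$. Since $\sum_k\theta_k^2=\infty$, we obtain $f(y_k)\to-\infty$, which is impossible on $C$. □

Combining Theorem 4.6 with Lemma 4.1, we obtain the announced strengthening of [3, Theorem 4.12].

**Corollary 4.7** *Let $f$ be weakly semismooth and let $\mathcal F_0$ be compact. For any $\epsilon>0$, any $\eta>0$ and any Clarke subgradient oracle, the deterministic method stops after finitely many calls at a point $y$ with $f(y)\le f(x_0)+\eta$, where (1.1) holds with $\delta=0$.*

*Remark 4.8* We do not obtain $f(y)\le f(x_0)$ in general. It does hold if $\mathcal F_0$ is compact and a point $x'$ with $f(x')<f(x_0)$ is known, for instance after one serious step of the method in [3]. It suffices to start from $x'$ with $\eta=f(x_0)-f(x')$.

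## 5. The cost of an exact certificate

Theorem 4.6 gives no rate. We now bound the cost of a different, randomized procedure. Throughout this section the oracle is as in A1′, the function $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta<\infty$. In place of A2 we assume:

**A3** For some $\delta_0>0$, the set $\{y\mid\operatorname{dist}(0,\partial^G_\epsilon f(y))\le\delta_0\}$ is bounded.

Let $X$ be a random vector with $\|X\|\le L$. For a linear subspace $S\neq\{0\}$ put
$$\sigma_S(X)\triangleq\min_{u\in S,\ \|u\|=1}\mathbb E\big[|u^TX|\,\mathbf 1_{X\in S}\big]-\mathbb E\big[\|X\|\,\mathbf 1_{X\notin S}\big].$$
Put also $\sigma_{\{0\}}(X)\triangleq L\,\mathbb P(X=0)$ and $\sigma(X)\triangleq\sup_S\sigma_S(X)$. Thus $\sigma(X)$ measures how well $X$ spreads over some subspace, less the part of $X$ that falls outside it.

Let $\nu$ be a probability measure concentrated on a closed ball of radius $\epsilon/2$. Define $X_\nu\triangleq\nabla f(z+\epsilon w/2)$, where $z$ has law $\nu$ and $w$ is independent and uniform in $B(0,1)$. Taking the infimum over all such $\nu$, we set
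$$\sigma_*\triangleq\inf_\nu\max\{\|\mathbb EX_\nu\|,\ \sigma(X_\nu)\}\le L.$$
The condition number is $L/\sigma_*$.

Only regions where the mean gradient is small matter for $\sigma_*$. As an illustration, suppose that $f$ is quadratic on such a region and that its Hessian has least singular value $\mu$. The symmetry of $w$ gives $\sigma_{\mathbb R^n}(X_\nu)\ge\frac12\mu\epsilon\,\mathbb E|e^Tw|$, where $e$ is any unit vector. This bound is of order $\mu\epsilon/\sqrt n$. However, no non-degeneracy is needed for $\sigma_*$ to be positive.

**Lemma 5.1** *Under A3 we have $\sigma_*>0$.*

*Proof* Suppose that $\mathbb EX_{\nu_k}\to0$ and $\sigma(X_{\nu_k})\to0$. The vector $\mathbb EX_{\nu_k}$ belongs to the Goldstein $\epsilon$-subdifferential at the centre of the ball that carries $\nu_k$. By A3 these centres are bounded. Passing to a subsequence, $\nu_k$ converges weakly to a measure $\nu$ of the same kind.

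The density of $z+\epsilon w/2$ is the convolution of the law of $z$ with a fixed integrable kernel. These densities converge in $L^1$: this is clear for a continuous kernel with compact support, and follows in general by approximation. Hence the law of $X_{\nu_k}$ tends to that of $X_\nu$ in total variation.

Let $S$ be the span of the support of $X_\nu$. If $S=\{0\}$, then $\sigma_S(X_\nu)=L$. Otherwise the second term in $\sigma_S(X_\nu)$ vanishes, and the first is the minimum of a positive continuous function on a sphere. In both cases $\sigma_S(X_\nu)>0$.

For fixed $S$, the functional $\sigma_S$ is continuous in total variation, since all its integrands are bounded by $L$. Thus $\liminf\sigma(X_{\nu_k})\ge\sigma_S(X_\nu)>0$, a contradiction. □

We need two published results.

(a) [8, Theorem 8 and Corollary 9] Let $F$ be continuously differentiable with $F(x_0)-\inf F\le D$, and let unbiased estimates of $\nabla F$ of norm at most $L$ be available. Let $r>0$ and $0<\delta\le L$. With $O(DL^2r^{-1}\delta^{-3}+L^2\delta^{-2})$ estimates, one can compute a random point $y$, and points $z_1,\dots,z_T$ within distance $r$ of $y$, such that
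$$\mathbb E\Big\|\frac1T\sum_j\nabla F(z_j)\Big\|\le\delta.$$

(b) [25] Consider a measurably parametrized family of sets of Vapnik–Chervonenkis dimension at most $n$, and let $q\in(0,1)$. With probability at least $3/4$, a sample of $O(nq^{-1}\log(2/q))$ independent points meets every member of the family that has probability at least $q$.

The idea of applying (a) to an averaged function is taken from [26].

**Theorem 5.2** *Under the assumptions of this section, let $L$, $\Delta$ and a number $\tau\in(0,\sigma_*]$ be given. There is a randomized procedure that, with probability at least $1/2$, returns an exact certificate after*
$$O\!\left(\frac{(\Delta+L\epsilon)L^2}{\epsilon\,\tau^3}+\frac{nL}{\tau}\log\frac{2L}{\tau}\right)$$
*oracle calls. The implied constant is absolute.*

*Proof* Let $F(x)=\mathbb Ef(x+\epsilon w/2)$. Then $\nabla f(x+\epsilon w/2)$ is an unbiased estimate of $\nabla F(x)$, and $F(x_0)-\inf F\le\Delta+L\epsilon/2$. Apply (a) with $r=\epsilon/2$ and $\delta=\tau/8$. This accounts for the first term of the bound.

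Let $\nu$ be uniform on $z_1,\dots,z_T$, and let $X=X_\nu$. From now on, expectations are conditional on these points. We have $\mathbb EX=T^{-1}\sum_j\nabla F(z_j)$, so Markov's inequality gives $\|\mathbb EX\|\le\tau/2$ with probability at least $3/4$. Assume this event. By the definition of $\sigma_*$ we have $\sigma(X)\ge\tau$, and some subspace $S$ satisfies $\sigma_S(X)\ge3\tau/4$.

The procedure now draws the number of independent copies of $X$ prescribed by (b) for $q=\tau/(8L)$, and tests whether their convex hull contains $0$. All these gradients are computed within distance $\epsilon$ of $y$. The subspace $S$ is used only in the analysis.

If $S=\{0\}$, then $\mathbb P(X=0)\ge q$, and one of the copies is zero with probability at least $3/4$.

Otherwise put $\beta=\mathbb E[\|X\|\mathbf 1_{X\notin S}]$. For every unit vector $u\in S$,
$$
\begin{aligned}
2\,\mathbb E\big[\max\{u^TX,0\}\,\mathbf 1_{X\in S}\big]
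&=\mathbb E\big[|u^TX|\,\mathbf 1_{X\in S}\big]+u^T\mathbb E\big[X\,\mathbf 1_{X\in S}\big]\\
&\ge\Big(\frac{3\tau}4+\beta\Big)-\Big(\frac\tau2+\beta\Big)=\frac\tau4.
\end{aligned}
$$
Since $\|X\|\le L$, each set $\{g\in S\mid u^Tg>0\}$ has probability at least $q$. These sets form a family of Vapnik–Chervonenkis dimension at most $n$. By (b), the sample meets all of them with probability at least $3/4$. Separation in $S$ then shows that $0$ lies in the convex hull of the sample.

The overall probability of success is at least $9/16$. □

The first term is the bound of [8] for the approximate test (1.1) with $\delta=\tau$, except that $\Delta+L\epsilon$ replaces $\Delta$. Exactness adds one sample, of size linear in $n$. Since success can be checked, the procedure can be repeated to make failure as unlikely as desired. Unlike Theorem 4.6, Theorem 5.2 makes no claim on the value $f(y)$.

## 6. Limits of the result

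Assumption A2 cannot be replaced by the existence of a minimizer. If the last term is removed from the function of Example 2.1, the minimum is still attained. With the same choice of subgradients on the axis $\zeta=0$, the argument given there shows that no exact certificate exists at any point.

For an arbitrary Clarke oracle, the condition on $f$ in A1 cannot simply be dropped. We use a classical construction [27]. Take a measurable set $M\subset\mathbb R$ such that both $M$ and its complement have positive measure in every interval. Choose it to fill at least three quarters of $[j,j+1]$ for integers $j\ge0$, and at most one quarter for $j<0$. Let $f'=1$ on $M$ and $f'=-1$ elsewhere. Then $f$ has compact level sets and $\partial f\equiv[-1,1]$, so the oracle may always return $1$.

Finally, some dependence on the individual function is unavoidable, even on a class where the gradient method meets (1.1) with a uniform bound for every $\delta>0$.

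**Proposition 6.1** *Let $n=1$ and $x_0=0$. For every deterministic method and every $N$, there is $f\in C^\infty(\mathbb R)$ with $|f'|\le1$, $|f''|\le1$ and $\mathcal F_0\subset[0,1]$, for which the first $N$ oracle answers contain no exact certificate.*

*Proof* Fix a smooth non-decreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0\le\alpha<\beta\le1$ with $\beta-\alpha\ge2^{-N}$, let
$$f(x)=\lambda\left(2\psi\Big(\frac{x-\alpha}{\beta-\alpha}\Big)-\tanh x\right).$$
A value $\lambda>0$, depending only on $N$ and $\psi$, ensures both bounds on the derivatives. We have $f(0)=0$ and $f>0$ outside $[0,1]$, so $\mathcal F_0\subset[0,1]$.

Start with $[\alpha,\beta]=[0,1]$. Whenever a query falls in the interior of the current interval, replace the interval by the longer of its two parts, and then answer. Each query lies outside the interiors of all later intervals, so its answer remains valid for the final function.

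After $N$ queries we still have $\beta-\alpha\ge2^{-N}$. Every derivative returned equals $-\lambda/\cosh^2x<0$, so no convex combination of them vanishes. □

Exact arithmetic matters when the certificate lies in a proper subspace, since arbitrarily small errors in the subgradients can then destroy it. We make no claim on the practical efficiency of Algorithm 3.1, which has not been tested numerically.
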